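\documentclass[12pt]{article}
\usepackage[titletoc,title]{appendix}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=4cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The variance of avalanche sizes beyond the Abelian distribution:\\ a formula for low rank networks and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Abelian distribution describes avalanches in a network with a constant coupling matrix, and Das found its variance. We extend his formula to symmetric coupling matrices with constant row sums. For $N$ neurons and rank $r$, it can be evaluated exactly in time $N^{O(r)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, no exact method has an exponent sublinear in $r$. Without any hypothesis, we construct for each even $m\ge4$ two networks of rank $3m+1$ with different variances, on which all sums of products of Green function entries with fewer than $m$ indices agree. The construction answers a question of Kassel, Kenyon and Wu in the negative for formulas of bounded treewidth.
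\end{abstract}

\section{Introduction}

The Abelian distribution comes from a model for the bursts of cortical activity, called neural avalanches, that Beggs and Plenz recorded \cite{BP}. In this model, due to Eurich, Herrmann and Ernst \cite{EHE}, a neuron that fires raises the potential of each of the $N$ neurons by $p=\frac{\alpha}{N}$, where $0<\alpha<1$. The number $Z_{N,p}$ of neurons in an avalanche then satisfies
$$
P(Z_{N,p}=b)=\frac{1-Np}{1-(N-1)p}\binom{N-1}{b-1}p^{b-1}(1-bp)^{N-b-1}b^{b-2}.
$$
Its mean is $\frac{N}{N-(N-1)\alpha}$ (see \cite{LH}). Das \cite{Das} obtained the variance from a formula, stated by Wenbo Li, for the mean of a companion law called the Avalanche distribution. Another route is indicated in \cite{DDLT}. Writing $(x)_k=x(x-1)\cdots(x-k+1)$, Das's result can be arranged as
\begin{equation}\label{das}
E(Z_{N,p}^2)=E(Z_{N,p})\Big[N-(1-\alpha)(N-1)\sum_{k=0}^{N-2}(N-2)_k\,p^k\Big].
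\end{equation}

Sch\"unemann, Ernst and Kesseb\"ohmer \cite{SEK} solved the model for a general coupling matrix $W$. The law of the avalanche size becomes a sum over exponentially many sets of neurons, but the mean remains a short expression in the Green function $G=(I-W)^{-1}$. The variance depends on the probability that two vertices lie in the same tree of a random forest. Avena, Gaudilli\`ere, Milanesi and Quattropani \cite{AGMQ} computed this probability for the complete graph and for two communities, and noted that their method extends to several communities. Graphs without cycles are studied in \cite{ADK}. For the related two-component forests, Kassel, Kenyon and Wu \cite{KKW} expressed the one-point and two-point probabilities through the Green function, and asked whether this can be done for three points.

This paper determines how far (\ref{das}) can be extended. We consider symmetric matrices $W$ whose rows all sum to $\alpha$. The relevant parameter is the rank $r$ of $W$, which is $1$ for the Abelian distribution. The sum in (\ref{das}) turns out to be a permanent, and in this form the formula holds for every such $W$. It gives the exact variance in time $N^{O(r)}L^{O(1)}$, where $L$ is the number of bits in the input. This covers networks that have no community structure, such as a ring with cosine couplings, which has rank $3$.

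Our main results are two lower bounds showing that the linear dependence on $r$ is necessary. Both concern exact values, and both hold for couplings arbitrarily close to constant. The first assumes the Exponential Time Hypothesis. It says that there is $c>0$ such that, for every rational $\alpha$ and every large $r$, the variance cannot be computed in time $O(L^{cr})$. The second needs no hypothesis and holds for every $\alpha$. It concerns formulas built from sums of products of entries of $W$, of $G$, or of any other functions of $W$. For the mean, one summation index is enough. For the variance in rank $3m+1$, with $m\ge 4$ even, at least $m$ indices are needed. If sums may be nested, the number of indices that must be in use at the same time (the treewidth) has exact order $r$.

Section 2 derives the formula. Section 3 introduces a forest polynomial and uses a weighted version of Li's formula to show that variances determine matching numbers. This is applied in Section 4 to prove the first lower bound, and in Section 5 to prove the second. Three proofs are postponed to the Appendix.

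\section{The variance on a general network}

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the vector of ones, and $J=\mathbf 1\mathbf 1^T$. The principal submatrix of $M$ on a set $S$ is $M_S$, and the empty matrix has determinant and permanent $1$. A forest means a spanning forest of the complete graph on the index set. We write $T\in F$ when $T$ is the vertex set of a tree of the forest $F$. For symmetric $M$, the weight $M(F)$ is the product of $M_{ij}$ over the edges of $F$. The Laplacian of $M$ is $\Delta(M)=\diag(M\mathbf 1)-M$.

\begin{defn}\textbf{Network.}
A network is a symmetric $N\times N$ matrix $W$ with nonnegative entries whose rows all have the same sum $\alpha\in(0,1)$. We put
$$p=\frac{\alpha}{N},\qquad q=1-\alpha,\qquad G=(I-W)^{-1}.$$
For $0<\eta<1$, the network is $\eta$-homogeneous if $|W_{ij}-p|\le\eta p$ for all $i,j$.
\end{defn}

\begin{defn}\label{def_size}\textbf{Avalanche size.}
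Let $\tau(S)$ be the total $W$-weight of the spanning trees on $S$. Choose a nonempty set $S\subseteq[N]$ with probability proportional to
$$|S|\,\tau(S)\,\det\big(qI+\Delta(W_{[N]\setminus S})\big).$$
The avalanche size $Z_W$ is the cardinality of this set, and $V(Z_W)$ is its variance.
\end{defn}

This is the stationary law of the set of firing neurons in \cite{SEK}, specialized to our networks and to uniform external drive. Only the definition will be used. If $W=pJ$ and $|S|=b$, then $\tau(S)=b^{b-2}p^{b-1}$ and the determinant is $q(1-bp)^{N-b-1}$. So $Z_{pJ}$ has the Abelian distribution.

We need the matrix-tree theorem in the following form (see \cite{Cha}).

\begin{lem}\label{mt}
Let $M$ be a symmetric $N\times N$ matrix, $d\in\mathbb R^N$ and $R\subseteq[N]$. Put $d(T)=\sum_{i\in T}d_i$. Then
$$\det\big(\Delta(M)+\diag(d)\big)_{[N]\setminus R}=\sum_F M(F)\prod_{T\in F,\ T\cap R=\emptyset}d(T),$$
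where $F$ runs over the forests in which no tree contains two vertices of $R$.
\end{lem}

Since $I-W=qI+\Delta(W)$, we can define a random forest $\mathcal F$ and a number $\chi(W)$ by
$$P(\mathcal F=F)=\frac{W(F)\prod_{T\in F}q|T|}{\det(I-W)},\qquad \chi(W)=E\sum_{T\in\mathcal F}|T|^2 .$$

\begin{lem}\label{moments}
$\displaystyle E(Z_W)=\frac{N}{q\tr G}$ and $\displaystyle E(Z_W^2)=\frac{E(Z_W)}{N}\,\chi(W)$.
\end{lem}
\begin{proof}
By Lemma \ref{mt}, the weight of $S$ in Definition \ref{def_size} is proportional to $P(S\in\mathcal F)$. Hence $E(Z_W^k)$ is $E\sum_{T\in \mathcal F}|T|^k$ divided by the expected number of trees. That number is $q\frac{d}{dq}\log\det(qI+\Delta)=q\tr G$, where $\Delta=\Delta(W)$ is held fixed.
\end{proof}

Barvinok \cite{Bar} showed how to evaluate permanents of low rank. We use a variant due to Gurvits (see \cite{AA}), whose short proof is recalled in the Appendix.

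\begin{lem}\label{lowrank}
If $M$ is a rational matrix of order at most $N$, rank at most $r\le N$ and bit length $L$, then $\per(I+M)$ can be computed in time $\binom{N+r}{r}^2(N+L)^{O(1)}$.
\end{lem}

We can now extend (\ref{das}).

\begin{thm}\label{formula}
Let $W$ be a network of rank $r$, and put $\pi(S)=(-1)^{|S|}\big(\det(W-J)_S-\det W_S\big)$. Then
\begin{equation}\label{main}
E(Z_W^2)=E(Z_W)\Big[N-\frac{q^2}{N\det(I-W)}\sum_{S,S'}\pi(S)\,\pi(S')\,\per(I+W)_{[N]\setminus(S\cup S')}\Big],
\end{equation}
where the sum is over ordered pairs of disjoint sets, each with at most $r$ elements. If $W$ is rational with bit length $L$, then $V(Z_W)$ can be computed exactly in time $\min\{(N+1)^{4r},2^{8N}\}\,L^{O(1)}$.
\end{thm}

For $W=pJ$ we have $\det(I-W)=q$, and $\pi$ equals $1$ on singletons and $0$ on all other sets. The permanents that remain equal $\sum_k(N-2)_kp^k$, so (\ref{main}) reduces to (\ref{das}).

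\begin{proof}
The expected number of ordered pairs of vertices lying in different trees of $\mathcal F$ is $N^2-\chi(W)$. Read the factor $q|T|$ as the choice of a root of $T$, with weight $q$. Two vertices in different trees are joined to their roots by disjoint directed paths $\gamma,\gamma'$, which may be single vertices. Summing over the rest of the forest by Lemma \ref{mt} gives
\begin{equation}\label{paths}
N^2-\chi(W)=\frac{q^2}{\det(I-W)}\sum_{\gamma\cap\gamma'=\emptyset}W(\gamma)W(\gamma')\det(I-W)_{[N]\setminus(\gamma\cup\gamma')} .
\end{equation}

Take commuting variables $x_1,\dots,x_N$ with $x_i^2=0$. Put $X=\diag(x_i)$ and $x^S=\prod_{i\in S}x_i$, and define
$$D=\det(I-XW)=\sum_S(-1)^{|S|}\det W_S\;x^S,\qquad U=\mathbf 1^T(I-XW)^{-1}X\mathbf 1=\sum_\gamma W(\gamma)\,x^\gamma .$$
Only self-avoiding paths appear in $U$, because $x_i^2=0$. The sum in (\ref{paths}) is therefore the sum of all coefficients of $DU^2=(DU)^2D^{-1}$. The formula for the determinant of a rank one perturbation gives
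$$DU=\det\big(I-X(W-J)\big)-D=\sum_S\pi(S)\,x^S .$$
MacMahon's master theorem gives $D^{-1}=\sum_S\per W_S\;x^S$, and we have $\sum_{S\subseteq R}\per W_S=\per(I+W)_R$. Together with Lemma \ref{moments}, this proves (\ref{main}) with a sum over all disjoint $S,S'$.

Since $W\mathbf 1=\alpha\mathbf 1$, the columns of $W-J$ lie in the column space of $W$. Thus $\pi(S)=0$ when $|S|>r$. At most $\binom{N+r}{r}^2$ terms remain, and Lemma \ref{lowrank} applies to each. Finally, $\binom{N+r}{r}\le\min\{(N+1)^r,4^N\}$.
\end{proof}

\section{Forest polynomials}

The presence of permanents in (\ref{main}) does not by itself prove a lower bound, since the sum might simplify. In this section we show that permanents can be recovered from variances. The conclusion is Lemma \ref{recover}, on which both lower bounds rest. Note that every network has the form $pJ+A$, where $A$ is symmetric with zero row sums.

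\begin{defn}\textbf{Forest polynomial and matching numbers.}
For a real symmetric $n\times n$ matrix $A$, put
$$Q_A(y)=\sum_F A(F)\prod_{T\in F}|T|\,(1+y|T|).$$
This polynomial has degree at most $n$. The matching number $\mu_k(A)$ is the sum of $A(F)$ over the forests that have exactly $k$ edges, no two of which share a vertex.
\end{defn}

The next lemma rests on an identity of Hurwitz. The proof in the Appendix uses the interpretation of such identities by random mappings (see Pitman \cite{Pit}).

\begin{lem}\label{hurwitz}
Let $a_1,\dots,a_k>0$ have sum $\alpha=1-q<1$. Give a forest $\Phi$ on $[k]$ the weight $\omega(\Phi)=(aa^T)(\Phi)\prod_{S\in\Phi}q\,a(S)$. Then $\sum_\Phi\omega(\Phi)=q\prod_i a_i$, and
$$\sum_\Phi\omega(\Phi)\sum_{S\in\Phi}a(S)^2=q\prod_i a_i\cdot\Big(1-q\int_0^\infty e^{-u}\prod_i(1+a_iu)\,du\Big).$$
\end{lem}

\begin{lem}\label{second}
For every network $W=pJ+A$,
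$$\int_0^\infty e^{-u}Q_A(pu)\,du=\frac{\det(I-W)}{q^2}\big(1-p^2\chi(W)\big).$$
\end{lem}

For $A=0$ the left side is $1+\sum_{j\ge1}(N)_jp^j$. The last sum is Li's expression for the mean of the Avalanche distribution, proved in \cite{Das}.

\begin{proof}
Expand $W(F)=\prod(p+A_{ij})$, and let $F_0$ be the forest formed by the edges at which $A_{ij}$ is chosen. Fix $F_0$, let $t_1,\dots,t_k$ be the sizes of its trees, and put $a_i=pt_i$. Then $\sum a_i=\alpha$.

The other edges of $F$ form a forest $\Phi$ on the set $[k]$ of these trees, and an edge $ij$ of $\Phi$ can be realized in $t_it_j$ ways. So an edge of $\Phi$ contributes $pt_it_j=a_ia_j/p$. A tree $S$ of $\Phi$ corresponds to a tree of $F$ with $a(S)/p$ vertices, and contributes $q\,a(S)/p$. The numbers of edges and trees of $\Phi$ add up to $k$, so the pair $(F_0,\Phi)$ has total weight $A(F_0)p^{-k}\omega(\Phi)$. Summing over $\Phi$ by Lemma \ref{hurwitz}, and then over $F_0$, we get
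\begin{align*}
\det(I-W)&=q\,Q_A(0),\\
\det(I-W)\,p^2\chi(W)&=q\,Q_A(0)-q^2\int_0^\infty e^{-u}Q_A(pu)\,du .
\end{align*}
Subtracting the second line from the first gives the lemma.
\end{proof}

We want to recover $Q_A$ without changing $\alpha$ or raising the rank, and we do so by adding neurons. For a symmetric $n\times n$ matrix $A$ with zero row sums, and for $N\ge n$, put
$$W_{N,w}(A)=\frac{\alpha}{N}J+w\begin{pmatrix}A&0\\0&0\end{pmatrix}.$$
This $N\times N$ matrix has rank at most $1+\operatorname{rank}A$. It is an $\eta$-homogeneous network when $|w|\max|A_{ij}|\le\eta\alpha/N$. Each added neuron multiplies the forest polynomial by $1+y$. So for this network the integral in Lemma \ref{second} is $\ell_N(Q_{wA})$, where
$$\ell_N(Q)=\int_0^\infty e^{-u}\Big(1+\frac{\alpha u}{N}\Big)^{N-n}Q\Big(\frac{\alpha u}{N}\Big)\,du .$$

\begin{lem}\label{indep}
Let $N_0\ge n$. A real polynomial $Q$ of degree at most $n$ is determined by the numbers $\ell_N(Q)$, $N_0\le N\le N_0+n$.
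\end{lem}
\begin{proof}
Put $g(y)=(1+y)e^{-y/\alpha}$. Since $\alpha<1$, this function is strictly decreasing on $[0,\infty)$. A change of variable gives
$$\ell_N(Q)=\frac N\alpha\int_0^\infty g(y)^N(1+y)^{-n}Q(y)\,dy .$$
Suppose that $Q\ne0$ and that all $n+1$ numbers vanish. Let $y_1,\dots,y_d$ be the points of $(0,\infty)$ where $Q$ changes sign, so that $d\le n$. By linearity,
$$\int_0^\infty g(y)^{N_0}\prod_{i=1}^d\big(g(y)-g(y_i)\big)\,(1+y)^{-n}Q(y)\,dy=0 .$$
The integrand does not change sign and has finitely many zeros, which is a contradiction.
\end{proof}

\begin{lem}\label{recover}
Fix $\alpha$, integers $N_0\ge n$, and distinct numbers $w_1,\dots,w_n$. Let $A$ be a symmetric $n\times n$ matrix with zero row sums such that the matrices
$$W_{N,w_l}(A),\qquad N_0\le N\le N_0+n,\quad 1\le l\le n,$$
are networks. Then their spectra and their variances determine $\mu_k(A)$ for all $k\le n/2$. If the data are rational and $N_0=n$, then $\mu_k(A)$ can be computed from the data and the variances in polynomial time.
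\end{lem}
\begin{proof}
The spectrum of a network $W$ gives $\det(I-W)$ and $\tr G$. The variance then gives $\chi(W)$ by Lemma \ref{moments}. By Lemmas \ref{second} and \ref{indep} we obtain $Q_{w_lA}$ for every $l$. Now
$$Q_{wA}(y)=\sum_{k=0}^{n-1}w^kR_k(y),$$
where $R_k$ is the part of $Q_A$ coming from forests with $k$ edges. Interpolation in $w$ gives every $R_k$.

A forest with $k$ edges has at least $n-2k$ isolated vertices, with equality exactly when its edges are disjoint. An isolated vertex contributes the factor $1+y$, and an isolated edge contributes $2(1+2y)$. Therefore
$$\frac{R_k(y)}{(1+y)^{n-2k}}\bigg|_{y=-1}=(-2)^k\mu_k(A).$$
For the last claim, note that $\ell_N(y^j)=\sum_i\binom{N-n}{i}(i+j)!\,(\alpha/N)^{i+j}$. So every step is linear algebra over $\mathbb Q$ on input of polynomial size.
\end{proof}

\section{A lower bound in terms of the rank}

The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\varepsilon\nu})$. We use the following known consequence \cite{IPZ,JS}. There is $\delta>0$ such that the independence number of a graph with $\nu$ vertices and maximum degree $3$ cannot be computed in time $O(2^{\delta\nu})$.

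Under ETH, both exponents in Theorem \ref{formula} are optimal up to a constant factor.

\begin{thm}\label{eth}
Assume ETH. There are constants $c>0$ and $r_0$ such that the following holds for all rational $\alpha,\eta\in(0,1)$. Consider the problem of computing $V(Z_W)$ exactly, given a rational $\eta$-homogeneous network $W$ with row sum $\alpha$ and bit length $L$.
\begin{enumerate}
\item[(a)] For each $r\ge r_0$, no algorithm solves it in time $O(L^{cr})$ on networks of rank at most $r$.
\item[(b)] With no restriction on the rank, no algorithm solves it in time $2^{cN}L^{O(1)}$.
\end{enumerate}
\end{thm}

The proof stores many constraints in the digits of a few integers. This is a familiar device in parameterized complexity, see for example \cite{JKMS}.

\begin{proof}
Let $H$ be a graph with $\nu$ vertices and maximum degree at most $3$. We may assume that it has no isolated vertices. Let $\beta\ge1$ be an integer, to be chosen at the end.

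\medskip\noindent\textbf{We first encode the independence number in one coefficient.}
Color the vertices properly with four colors, and cut the color classes into blocks of size at most $\beta$. This gives $\rho\le\nu/\beta+4$ blocks, each an independent set. At most $3\beta$ edges meet a block. So we can greedily choose numbers $d(e)\in\{0,\dots,6\beta-2\}$ such that edges meeting a common block get different numbers. Put
$$s_e=4^{d(e)},\qquad s_v=\sum_{e\ni v}s_e,\qquad\lambda=8^\nu .$$
Take variables $x_0,x_1,\dots,x_\rho$, write $j(v)\in[\rho]$ for the block of $v$, and define
$$\Psi=\prod_v\big(x_0^{s_v}+\lambda x_{j(v)}^{s_v}\big)\prod_{e=uv}\big(x_{j(u)}^{s_e}+x_{j(v)}^{s_e}\big)\big(x_0^{s_e}+x_{j(u)}^{s_e}\big)\big(x_0^{s_e}+x_{j(v)}^{s_e}\big).$$
This polynomial is homogeneous of degree $n_0=5\sum_es_e$, and $\nu\le n_0\le\nu\,4^{6\beta}$. For $j\ge1$ let $m_j$ be the sum of $s_e$ over the edges meeting block $j$, and let $m_0=3\sum_es_e$. Then $\sum_{j\ge0} m_j=n_0$. Let $K$ be the coefficient of $\prod_{j\ge0}x_j^{m_j}$ in $\Psi$.

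In any term of the expansion, the exponent of $x_j$ ($j\ge 1$) is a sum $\sum k_es_e$ over the edges meeting block $j$. Here $k_e\in\{0,1,2,3\}$ collects three possible contributions: one from the factor of the end of $e$ in that block, and two from the factors of $e$. Expansions in base $4$ are unique, so the exponent equals $m_j$ exactly when all these $k_e$ equal $1$.

Let $Y$ be the set of vertices at which the summand containing $\lambda$ is chosen. The first factor of an edge must then contribute to an end outside $Y$, and the choices in its other two factors are forced. So an edge with $0$, $1$ or $2$ ends in $Y$ allows $2$, $1$ or $0$ choices respectively. Hence
$$K=\sum_{Y\text{ independent}}\lambda^{|Y|}\,2^{\#\{e\,:\,e\cap Y=\emptyset\}} .$$
If $a$ is the independence number, then $\lambda^a\le K\le2^\nu2^{3\nu/2}\lambda^a<\lambda^{a+1}$. Thus $K$ determines $a$.

\medskip\noindent\textbf{Next we pass to permanents of low rank.}
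We have $x^s+\theta z^s=\prod_{\xi^s=-\theta}(x-\xi z)$. So $\Psi$ is a product of $n_0$ linear forms $x_j-\xi x_{j'}$ with $|\xi|\le\lambda$. Replace each $\xi$ by a number $\xi'+\xi''\sqrt{-1}$ within distance $(4n_0)^{-1}(\lambda+2)^{-n_0}$, where $\xi',\xi''$ are dyadic rationals with $O(\nu n_0)$ bits. These can be found in time polynomial in $n_0$. The coefficients of each form have absolute sum at most $\lambda+2$. Replacing the forms one at a time, we see that the coefficient $K$ changes by at most $\frac14$.

Now replace $\sqrt{-1}$ by a variable $t$. The coefficient becomes a rational polynomial $\widetilde K(t)$ of degree at most $n_0$, and $K$ is the integer nearest to $\widetilde K(\sqrt{-1})$. It is enough to find $\widetilde K(t)$ for $t=0,1,\dots,n_0$.

For such a $t$, form a rational $n_0\times n_0$ matrix $C$ with one row for each linear form, in which the column of coefficients of $x_j$ is repeated $m_j$ times. Then
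$$\operatorname{rank}C\le\rho+1,\qquad \per C=\widetilde K(t)\prod_jm_j!\,.$$

\medskip\noindent\textbf{We then pass to networks.}
Put $n=2n_0+2$. Let $B=(\,I\mid-\mathbf 1\mid0\,)$ be of size $2n_0\times n$, let $z=(0,\dots,0,1,-1)^T\in\mathbb R^n$, and put
$$A=B^T\begin{pmatrix}0&C\\C^T&0\end{pmatrix}B-zz^T .$$
This matrix is symmetric, has zero row sums, and has rank at most $2\rho+3$. The only nonzero off-diagonal entry in its last row is $A_{n,n-1}=1$. So every perfect matching of nonzero weight pairs $n$ with $n-1$, and $\mu_{n/2}(A)=\per C$.

Apply Lemma \ref{recover} with $N_0=n$ and $w_l=l\eta\alpha/(2n^2\max|A_{ij}|)$. It gives $\per C$ from the variances of $\eta$-homogeneous networks with row sum $\alpha$ that satisfy
$$N\le4n_0+4,\qquad \operatorname{rank}W\le2\rho+4\le\frac{2\nu}{\beta}+12 .$$
The number of networks, their bit lengths, and the time spent on everything except their variances are all $O(n_0^{D})$. Here $D$ is an absolute constant, and the implied constant may depend on $\alpha$ and $\eta$.

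\medskip\noindent\textbf{Finally we choose $\beta$.}
Put $c=\min\{\delta/(100D),\,\delta/4^9\}$ and $r_0=\max\{24,1/c\}$.

For (a), fix $r\ge r_0$ and take $\beta=\lceil4\nu/r\rceil$. The ranks are at most $r/2+12\le r$, and $n_0\le2^{12}\nu\,2^{48\nu/r}$. An algorithm as in (a) would give the independence number in time
$$O\big(n_0^{D(1+cr)}\big)\le\nu^{O(1)}\,2^{48D(c+1/r)\nu}\le\nu^{O(1)}\,2^{0.96\,\delta\nu},$$
which is impossible.

For (b), take $\beta=1$. Then $N\le4^8\nu$, and an algorithm as in (b) would give the independence number in time $\nu^{O(1)}2^{\delta\nu/4}$. This is again impossible.
\end{proof}

\section{Formulas in the Green function}

We turn to a lower bound that needs no hypothesis. The whole matrix $G$ determines $W$, so we must first say what a formula in $G$ is allowed to use.

\begin{defn}\textbf{Diagram.}
A diagram $\mathcal D$ is a finite multigraph, with loops allowed, that carries a function $f_\epsilon:\mathbb R\to\mathbb R$ on each edge $\epsilon$. If its vertices are $1,\dots,k$, its value on a network $W$ is
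$$\mathcal D(W)=\sum_{i_1,\dots,i_k\in[N]}\ \prod_{\epsilon=ab}f_\epsilon(W)_{i_ai_b},$$
where $f_\epsilon(W)$ is defined by the spectral theorem. Its treewidth is that of the underlying graph.
\end{defn}

The matrices $I$, $W$, $G$ and $\Delta(W)$ may all appear on edges. By Lemma \ref{moments}, the mean is a function of diagrams with one vertex. Bounding only the treewidth allows nested sums of any length. For example, the traces of the powers of the matrix $(G_{ij}^2)$ are diagrams of treewidth at most $2$, so its determinant is a function of such diagrams.

We will use the following elementary fact, which holds because polynomials separate finitely many points.
\begin{quote}
$(*)$ Two finite multisets of real sequences are equal if every monomial in the coordinates has the same sum over both.
\end{quote}

\begin{thm}\label{example}
Let $\alpha,\eta\in(0,1)$ and let $m\ge4$ be even. For infinitely many $N$, including some $N\le8m$, there are $\eta$-homogeneous networks $W,W'$ on $N$ neurons, with row sum $\alpha$ and rank $3m+1$, such that $V(Z_W)\ne V(Z_{W'})$ and
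\begin{enumerate}
\item[(a)] $\mathcal D(W)=\mathcal D(W')$ for every diagram with fewer than $m$ vertices;
\item[(b)] if $m\ge m_*$, then $\mathcal D(W)=\mathcal D(W')$ for every diagram of treewidth at most $c_*m$.
\end{enumerate}
Here $c_*>0$ and $m_*$ are absolute constants. Conversely, two networks of rank $r$ that agree on all diagrams of treewidth at most $r$ have the same variance.
\end{thm}

The example is a weighted form of the construction of Cai, F\"urer and Immerman \cite{CFI}. The idea that counting matchings can separate such pairs is due to Dawar and Wilsenach \cite{DW}, who used it for the permanent.

\begin{proof}
\textbf{We first construct two matrices.}
Let $\Gamma$ be a connected simple cubic graph on $m$ vertices. Give each vertex $v$ a sign $s_v$, and let the fiber $\Omega_v$ consist of the four triples $\sigma=(\sigma_e)_{e\ni v}$ of signs with product $s_v$. Our index set is the disjoint union of the fibers, so $n=4m$.

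Let $\mathbf 1_v$ be the indicator of $\Omega_v$. For $e\ni v$, let $h_{v,e}$ be the vector equal to $\sigma_e$ at $\sigma\in\Omega_v$ and to $0$ outside $\Omega_v$. These $4m$ vectors are orthogonal and have squared norm $4$. Put
$$A_s=\sum_{e=uv}\big(h_{u,e}h_{v,e}^T+h_{v,e}h_{u,e}^T\big).$$
This matrix has zero row sums. Whatever the signs, its nonzero eigenvalues are $4$ and $-4$, each with multiplicity $3m/2$. Let $A$ be the matrix with all signs positive, and $A'$ a matrix with exactly one negative sign.

\medskip\noindent\textbf{We show that $\mu_{3m/2}(A)\ne\mu_{3m/2}(A')$.}
In a matching of nonzero weight, every pair lies over an edge of $\Gamma$. The matchings with $n_e$ pairs over each edge $e$ have total weight $\prod_v b_v\big/\prod_en_e!$, where $b_v$ is defined as follows. Take $n_e$ labeled slots for each $e\ni v$ and fill all the slots with distinct elements of $\Omega_v$. Multiply the factors $\sigma_e$, where $\sigma$ fills a slot of $e$, and sum over all fillings.

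Changing the signs of two coordinates $e,e'$ permutes $\Omega_v$, and multiplies each summand by $(-1)^{n_e+n_{e'}}$. So $b_v=0$ unless the three numbers $n_e$ at $v$ have the same parity. As $\Gamma$ is connected, only two cases remain.

If all $n_e$ are even, then $b_v$ does not depend on $s_v$, as one sees by changing the sign of one coordinate. If all $n_e$ are odd, then all equal $1$, because $\Gamma$ has $3m/2$ edges. In this case, since each coordinate sums to zero over $\Omega_v$, inclusion and exclusion gives
$$b_v=\sum_{\sigma,\sigma',\sigma''\text{ distinct}}\sigma_1\sigma'_2\sigma''_3=2\sum_{\sigma\in\Omega_v}\sigma_1\sigma_2\sigma_3=8s_v .$$
Therefore $\mu_{3m/2}(A)-\mu_{3m/2}(A')=2\cdot8^m$.

\medskip\noindent\textbf{We choose the networks.}
Fix $N_0\ge n$ and take $n$ distinct, sufficiently small, positive values of $w$. For $N_0\le N\le N_0+n$, the matrices $W=W_{N,w}(A)$ and $W'=W_{N,w}(A')$ are $\eta$-homogeneous networks of rank $3m+1$ with the same spectrum. By Lemma \ref{recover}, their variances differ for at least one pair $(N,w)$. This gives infinitely many $N$, and $N_0=n$ gives one with $N\le8m$.

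To compare diagrams we use the following lemma, proved in the Appendix.

\begin{lem}\label{parity}
Suppose that $\mathcal D(W)\ne\mathcal D(W')$. Then $\mathcal D$ has at least $m$ vertices. If $\mathcal D$ has treewidth $k-1$, then one can delete at most $k$ vertices of $\Gamma$ so that every remaining component has at most $m/2$ vertices.
\end{lem}

Part (a) follows at once. For (b), we use the existence of cubic expanders \cite{Bol}. There is $\theta>0$ such that, for all large even $m$, some simple cubic graph on $m$ vertices has at least $\theta|Y|$ edges leaving every set $Y$ of at most $m/2$ vertices. Take this graph as $\Gamma$. A deletion as in the lemma forces $\theta(m-k)\le3k$, that is, $k\ge\theta m/(3+\theta)$. So (b) holds for large $m$ with $c_*=\theta/(6+2\theta)$.

\medskip\noindent\textbf{We prove the converse.}
Let $W$ be any network of rank $r$. For each tuple $B=(i_1,\dots,i_r)$, record the $r\times r$ block $W_{BB}$ and the sums $\sum_j\prod_lW_{i_lj}^{k_l}$ for all integers $k_1,\dots,k_r\ge0$. The sum over $B$ of a monomial in these data is a diagram of treewidth at most $r$. By $(*)$, such diagrams determine the multiset of records.

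Since $W$ is symmetric of rank $r$, some record has $W_{BB}$ invertible. By $(*)$ again, this record determines the columns of the $r\times N$ matrix $M=(W_{i_lj})$ up to order. Finally $W=M^TW_{BB}^{-1}M$. So the diagrams determine $W$ up to relabeling of the neurons, and hence determine the variance.
\end{proof}

We now apply this to the question in \cite{KKW}. Consider a connected weighted graph with a boundary vertex. Choose a spanning forest with two components, with probability proportional to its weight, and let $\Sigma$ be the component that avoids the boundary vertex. Let $G$ be the Dirichlet Green function, and let $\kappa$ and $\kappa_2$ be the total weights of spanning trees and of two-component forests. Theorem 3 of \cite{KKW} states that
\begin{equation}\label{kkw}
P(x,y\in\Sigma)=\frac{\kappa}{\kappa_2}\,G_{xy},
\end{equation}
including the case $x=y$. Question (3) of that paper asks whether the probability for three distinct vertices can also be written in terms of $G$.

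A network $W$ gives such a graph. Use the weights $W_{ij}$ for $i\ne j$, and join every neuron to a boundary vertex with weight $q$. The Dirichlet Green function is then $(I-W)^{-1}$. A formula of Liu and Chow (see \cite{KW}) reads
\begin{equation}\label{lc}
\frac{\kappa_2}{\kappa}=\sum_iG_{ii}-\frac12\sum_{i,j}W_{ij}\big(G_{ii}G_{jj}-G_{ij}^2\big).
\end{equation}
A \emph{pinned diagram} is a diagram with three marked vertices, whose indices are held at a given triple $(x,y,z)$ instead of being summed.

\begin{cor}
For every $k$ there are two networks, each with a triple of distinct neurons, such that all pinned diagrams of treewidth at most $k$ have the same value on both, while the probabilities $P(x,y,z\in\Sigma)$ differ. So this probability is not a function of pinned diagrams of bounded treewidth.
\end{cor}
\begin{proof}
Take $W,W'$ from Theorem \ref{example} with $m\ge m_*$ and $c_*m\ge k+3$. We may assume $k\ge1$. A product of pinned diagrams of treewidth at most $k$, summed over $(x,y,z)\in[N]^3$, is a diagram of treewidth at most $k+3$. By $(*)$, there is a bijection between the triples of $W$ and those of $W'$ that preserves the values of all these pinned diagrams. Since $I$ may appear on an edge, it also preserves which entries of a triple coincide.

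By (\ref{kkw}) and (\ref{lc}), the bijection preserves $P(x,y,z\in\Sigma)$ on triples with a repeated entry, and the two networks have the same $E|\Sigma|$. If it preserved this probability on all triples, they would also have the same $E|\Sigma|^3$.

By Lemma \ref{mt}, $P(\Sigma=S)$ is proportional to $\tau(S)\det(qI+\Delta(W_{[N]\setminus S}))$. Hence $E(Z_W^2)=E|\Sigma|^3/E|\Sigma|$. The means of $Z_W$ and $Z_{W'}$ agree by Lemma \ref{moments}, so the variances would agree. This is a contradiction.
\end{proof}

\section{Remarks}

Das \cite{Das} points out that an explicit variance is helpful when parameters are fitted to data. Theorem \ref{formula} gives one that can be evaluated in polynomial time whenever the rank is bounded. Theorems \ref{eth} and \ref{example} show that closeness to the homogeneous network cannot replace this condition.

The lower bounds are about exact values. We give no lower bound on the size of the difference between the variances in Theorem \ref{example}. Estimation by simulation remains possible, since $\mathcal F$ can be sampled by Wilson's algorithm \cite{Wil}. We have determined the order of the exponent and of the treewidth as $r$ grows, but not the best constants.

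\begin{appendices}
\section{Methods}

This appendix contains the three postponed proofs.

\begin{proof}[Proof of Lemma \ref{lowrank}]
By Gaussian elimination, write $M_{ij}=\sum_{l=1}^ru_{il}v_{jl}$ with rational $u_{il},v_{jl}$. Put $u_i(z)=\sum_lu_{il}z_l$ and $v_i(z')=\sum_lv_{il}z'_l$. Let $\Lambda$ be the linear functional that sends $\prod_lz_l^{k_l}(z'_l)^{k'_l}$ to $\prod_lk_l!$ if $k=k'$, and to $0$ otherwise. Expanding the permanent gives
$$\per M_S=\sum_{a,b:S\to[r]}\#\{\text{permutations }\phi\text{ of }S: b\circ\phi=a\}\prod_{i\in S}u_{i,a(i)}v_{i,b(i)}=\Lambda\Big(\prod_{i\in S}u_i(z)v_i(z')\Big).$$
Summing over $S$, we get $\per(I+M)=\Lambda\big(\prod_i(1+u_i(z)v_i(z'))\big)$. Multiply out this product one factor at a time. Every partial product has at most $\binom{N+r}{r}^2$ monomials, with coefficients of polynomial bit length.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hurwitz}]
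By Lemma \ref{mt}, the total $\omega$-weight of the forests on a set $R\subseteq[k]$ is
$$\det\big((q+a(R))\diag(a)-aa^T\big)_R=q\,(q+a(R))^{|R|-1}\prod_{i\in R}a_i .$$
This also holds for empty $R$, and $R=[k]$ gives the first claim. The identity is polynomial in $q$. Its linear term shows that the forests on $S$ with a single tree have weight $q\,a(S)^{|S|-1}\prod_{i\in S}a_i$.

Choose $\Phi$ with probability proportional to $\omega$. Since $q+a([k]\setminus S)=1-a(S)$, for nonempty $S$ we obtain
$$P(S\in\Phi)=q\,a(S)^{|S|-1}(1-a(S))^{k-|S|-1}.$$
Multiply by $a(S)(1-a(S))$ and sum over $S$. The left side becomes $\alpha-E\sum_{S\in\Phi}a(S)^2$. Adding $q$ to both sides gives
$$1-E\sum_{S\in\Phi}a(S)^2=q\sum_{S\subseteq[k]}a(S)^{|S|}(1-a(S))^{k-|S|},$$
where the empty set contributes $1$ to the sum.

Let $\phi(1),\dots,\phi(k)$ be independent, equal to $j\in[k]$ with probability $a_j$ and to $0$ with probability $q$. The term indexed by $S$ is the probability that $\phi^{-1}(S)=S$. The sets with this property are the unions of those components of the graph of $\phi$ that avoid $0$. Each such component contains exactly one cycle. So these sets are as numerous as the unions of cycles, that is, the sets that $\phi$ permutes. The sum therefore equals
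$$\sum_{R\subseteq[k]}|R|!\prod_{i\in R}a_i=\int_0^\infty e^{-u}\prod_i(1+a_iu)\,du ,$$
which proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{parity}]
The argument follows the parity method for homomorphism counts, as in Roberson \cite{Rob} and Neuen \cite{Neu}.

Extend $A_s$ and the vectors $\mathbf 1_v,h_{v,e}$ by zero to the added neurons, and let $\delta_i$ be the indicator of an added neuron $i$. The network $W_{N,w}(A_s)$ acts as $\alpha$ on $\mathbf 1$. On $\mathbf 1^\perp$ it acts as $wA_s$, with eigenvalues $0$ and $\pm4w$. So every function of the network is a linear combination of $I,J,A_s,A_s^2$, with coefficients that do not depend on $s$. Moreover
$$A_s^2=4\sum_v\sum_{e\ni v}h_{v,e}h_{v,e}^T,\qquad I=\frac1{16}A_s^2+\frac14\sum_v\mathbf 1_v\mathbf 1_v^T+\sum_i\delta_i\delta_i^T,\qquad \mathbf 1=\sum_v\mathbf 1_v+\sum_i\delta_i .$$

Isolated vertices of $\mathcal D$ only contribute factors $N$, and we ignore them. Expand every edge of $\mathcal D$ using these identities and the definition of $A_s$. Each term places one of the vectors $\delta_i,\mathbf 1_v,h_{v,e}$ on every half-edge. If one half of an edge carries $h_{v,e}$, then the other half carries $h_{v',e}$ for an end $v'$ of the same $e$. The value of the term is a coefficient independent of $s$, times one factor for each vertex of $\mathcal D$. This factor is the sum over $[N]$ of the entrywise product of the vectors at that vertex.

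The factor vanishes unless these vectors are all supported on one added neuron or all on one fiber $\Omega_v$. In the first case it is $1$. In the second case we say that the vertex lies over $v$, and we look at how often each of the three vectors $h_{v,e}$ occurs there. The factor is $4$ if the three multiplicities are even, $4s_v$ if they are odd, and $0$ otherwise. Call the vertex odd if the factor is of the second kind.

Since $\mathcal D(W)\ne\mathcal D(W')$, some nonzero term has an odd number of odd vertices over the vertex of $\Gamma$ whose sign was changed. Fix this term, and let $o(v)$ be the number of odd vertices over $v$. For an edge $e=uv$ of $\Gamma$, the half-edges carrying $h_{u,e}$ or $h_{v,e}$ come in pairs, so $o(u)+o(v)$ is even. As $\Gamma$ is connected, $o(v)$ is odd for every $v$. In particular, $\mathcal D$ has at least $m$ vertices.

Now take a tree decomposition of $\mathcal D$ with bags $X_t$ of size at most $k$, and suppose that the second claim fails. For a set $X$ of at most $k$ vertices of $\mathcal D$, delete from $\Gamma$ the vertices over which members of $X$ lie. What remains has a unique component $C(X)$ with more than $m/2$ vertices. If $X'\subseteq X$, then $C(X)\subseteq C(X')$.

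Let $Y$ be a union of components of $\mathcal D-X$, and let $e=uv$ be an edge of $C(X)$. An edge of $\mathcal D$ that carries $h_{u,e}$ or $h_{v,e}$ has no end in $X$, so it has both ends in $Y$ or neither. By the same pairing as before, the number of odd vertices of $Y$ over $v$ has the same parity for all $v\in C(X)$. We call this the parity of $Y$.

An edge $tt'$ of the decomposition tree splits the vertices of $\mathcal D$ outside $X=X_t\cap X_{t'}$ into two sides, each a union of components of $\mathcal D-X$. Exactly one side has odd parity, because $o(v)$ is odd. Direct the edge toward that side. A finite directed tree has a node $t$ with no outgoing edge. Choose $v\in C(X_t)$, so that $v\in C(X_t\cap X_{t'})$ for every neighbor $t'$.

The vertices over $v$ lie outside $X_t$, so they are partitioned among the far sides of the edges at $t$. All these sides have even parity. Hence $o(v)$ is even, which is a contradiction.
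\end{proof}
\end{appendices}

\end{document}
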